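# Tractable polymorphic constraints in finite domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A polymorphic program analysis solves a system of constraint abstractions, each instantiated afresh at every use. We determine the complexity of this task for every fixed finite set of relations over a finite domain with at least two elements. Equality and constants are allowed, and the number of parameters of an abstraction is unbounded. If the relations are preserved by an edge operation, recursive first-order systems are solvable in polynomial time. Otherwise they are **EXPTIME**-complete, and **PSPACE**-complete without recursion. For recursive systems of order $r$, the two cases are complete for $(r-1)$-**EXPTIME** and $r$-**EXPTIME**, respectively.

For definite inequalities over a finite meet-semilattice we describe the borderline by a numerical invariant of the monotone functions, their *degree*, whose finiteness is decidable in polynomial time. At finite degree $d$, first-order systems of size $N$ are solved in time $O(N^{2d+1})$ and simplify to ordinary constraint sets of polynomial size. At infinite degree, simplification can require size $2^{N^{\Omega(1)}}$. The separations rest on no complexity assumption, except for that between **P** and **PSPACE**.

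*Keywords:* Finite semilattices; Constraint abstractions; Polymorphic recursion; Program analysis; Dichotomy

## 1. Introduction

A program analysis based on constraints over a finite domain is useful only if its constraints can be solved quickly. Rehof and Mogensen [23] set out to tell the designer of an analysis when this is the case. Their algorithm D solves *definite* inequalities $\tau\le A$ over a finite meet-semilattice in linear time, whatever monotone functions occur in $\tau$. For a single constraint set, the borderline between **P** and **NP**-completeness has since been found for all finite domains by Bulatov [6] and Zhuk [27].

Many analyses, however, are *polymorphic*, or context-sensitive. Each procedure has its own constraint set, and each call uses a fresh copy of it. Gustavsson and Svenningsson [13] made this mechanism part of the constraint language, under the name of *constraint abstractions*. Unfolding the abstractions gives exponentially many constraints, or infinitely many under polymorphic recursion. A linear time solver for the unfolded set is therefore of little help, and the designer's question has to be asked again.

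Answers are known in particular cases. Polynomial time suffices for polymorphic binding time analysis [10]. Cubic time suffices for atomic inequalities [13, 22] and for distributive interprocedural data flow problems [24]. In contrast, first-order strictness analysis is **EXPTIME**-complete [15], and hierarchically specified circuits and various hierarchical boolean satisfiability problems are **PSPACE**-hard [19, 20]. We know of no classification for general finite domains, or for the monotone function problems of [23].

In this paper we give both. To a monotone function problem we attach a *degree*, which measures how many arguments of a term must cooperate to raise its value. For systems of definite inequalities we show the following.

- If the degree $d$ is finite, a recursive first-order system of size $N$ is solved by one run of algorithm D, in time $O(N^{2d+1})$ (Theorem 6). Join-preserving functions have degree 1, which gives the familiar cubic bound.
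- If the degree is infinite, the problem is **EXPTIME**-complete, and **PSPACE**-complete without recursion (Theorem 17).
- The degree is infinite exactly when a small obstruction, called a *gate*, is present. Gates can be detected in polynomial time from the operation matrices (Theorem 3).
- First-order abstractions can always be simplified to ordinary constraint sets of polynomial size if and only if the degree is finite (Theorem 18).

Since $\mathbf P\ne\mathbf{EXPTIME}$, our algorithm handles every fixed definite problem whose recursive first-order systems can be solved in polynomial time by any method.

We then drop the assumption of an order on the domain. We also let abstractions take other abstractions as arguments, as in higher-ranked analyses [14]. For every finite set of relations over a finite domain with at least two elements, with equality and constants, we prove the following (Theorem 16).

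- If the relations are preserved by an *edge operation*, satisfiability of recursive systems of order $r\ge1$ is $(r-1)$-**EXPTIME**-complete. Here $0$-**EXPTIME** means **P**.
- Otherwise it is $r$-**EXPTIME**-complete, and the non-recursive first-order problem is **PSPACE**-complete.

The borderline is thus the same at every order, and it differs from the one for ordinary constraint sets. Linear equations over a finite field are on the easy side, while Horn clauses with three literals are as hard as any finite-domain constraints.

Our first-order results on definite problems use no universal algebra. The relational classification uses the theory of few subpowers [3, 16] and a theorem of Barto [2]. Its closest predecessor in method is the work of Bova, Chen and Valeriote [5]. They derived **coNP**-hardness of comparing two ordinary constraint formulas from the failure of congruence modularity, and contrasted it with the tractable case of few subpowers. A saving of one exponential at every order was found by Kobayashi and Ong [18] for model checking recursion schemes against disjunctive automata.

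Section 2 defines polymorphic systems. Section 3 treats degrees, gates and the algorithm for definite problems. Section 4 proves the upper bounds for relational problems. Section 5 proves the lower bounds and the classification. Section 6 applies the results to constraint simplification and to particular analyses, and Section 7 concludes.

## 2. Polymorphic problems

A *relational problem* is a pair $\Gamma=(P,\mathscr S)$, where $P$ is a finite set with $|P|\ge2$ and $\mathscr S$ is a finite set of relations over $P$. It is held fixed in all complexity bounds unless we say otherwise.

*Types* are given by $\sigma::=\iota\mid(\sigma_1,\dots,\sigma_n)$ with $n\ge0$. The type $\iota$ is that of elements of $P$ and has *order* 0. The type $(\sigma_1,\dots,\sigma_n)$ is that of $n$-ary predicates. Its order is one more than the largest order of a $\sigma_i$, and the type $()$ has order 1. An *atom* $A$ is a variable of type $\iota$ or a constant from $P$. *Formulas* $\varphi$ and *arguments* $M$ are the well-typed expressions given by

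$$
\begin{aligned}
\varphi&::=R(A_1,\dots,A_n)\mid A=A'\mid Z(M_1,\dots,M_n)\mid\varphi\wedge\varphi'\mid\exists\alpha.\varphi,\\
M&::=A\mid Z\mid\lambda x_1\dots x_n.\varphi .
\end{aligned}
$$

Here $R\in\mathscr S$, the variable $\alpha$ has type $\iota$, and $Z$ is a *name* or a variable of predicate type. The formula $Z(M_1,\dots,M_n)$ is a *call*. A formula without calls is *flat*: it is an ordinary constraint set with some local variables. A relation is *definable* if a flat formula defines it. We write tuples in boldface.

A *system* $\Sigma$ consists of one definition $X(\mathbf x):=\varphi$ for each of finitely many names $X$, with the free variables of $\varphi$ among $\mathbf x$. One name of type $()$ is the *goal*. The size $N$ of $\Sigma$ counts all symbols, including the types of names and variables written in full. The *order* $r$ of $\Sigma$ is the largest order of a name. All variables and arguments then have order below $r$. In particular, all arguments in a first-order system are atoms. A system is *acyclic* if no name depends on itself, directly or indirectly.

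We interpret $\iota$ as $P$, ordered discretely. We interpret $(\sigma_1,\dots,\sigma_n)$ as the set of up-closed subsets of the product of the interpretations of the $\sigma_i$, ordered by inclusion. Formulas and arguments have their evident meaning, which is monotone in the values of names and variables.

The *stages* $X^m$ of a name are defined as follows. Each $X^0$ is the full predicate, and $X^{m+1}$ is the value of $\lambda\mathbf x.\varphi$ when every name $Y$ has the value $Y^m$. The stages decrease, and after finitely many steps they reach the greatest fixed point $[\![X]\!]$. The system is *satisfiable* if its goal is true in this fixed point.

At order 1, the stage $X^m$ is defined by the flat formula obtained by unfolding calls to depth $m$ and deleting the remaining calls. Hence, by compactness, a first-order system is satisfiable exactly when its complete unfolding is.

We write $\Gamma\text{-SAT}_r$ for satisfiability of systems of order at most $r$. We write $\Gamma\text{-SAT}_{\rm let}$ for satisfiability of acyclic first-order systems, which model let-polymorphism.

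**Example 1.** Over the chain $0<1$, let $I(x,y):=x\le y$. The goal $I(0,0)\wedge I(1,1)$ is satisfiable, although no single valuation of $x,y$ serves both calls. The definitions $I_0(x,y):=I(x,y)$ and $I_{j+1}(x,y):=\exists z.\,I_j(x,z)\wedge I_j(z,y)$ make $I_j$ unfold to $2^j$ inequalities. The definition $\mathit{Twice}(Q,x,y):=\exists z.\,Q(x,z)\wedge Q(z,y)$ has order 2.

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. We write $E_j$ for any bound of the form $\exp_j(N^{O(1)})$. Thus $j$-**EXPTIME** is deterministic time $E_j$. Completeness refers to polynomial time reductions, and to log-space reductions in the case of **P**.

**Lemma 1.** *$\Gamma\text{-SAT}_r$ is in $r$-**EXPTIME**, and $\Gamma\text{-SAT}_{\rm let}$ is in **PSPACE**.*

**Proof.** By induction, a type of order $j$ has at most $E_{j+1}$ elements, and they can be listed within that time. So the names are tables with $E_r$ entries in all, and there are at most $E_r$ stages. Each stage is computed by tabulating every subexpression over the at most $E_r$ valuations of its variables.

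An acyclic first-order system is evaluated recursively by trying all values of the local variables. The recursion has depth at most $N$. □

## 3. Definite problems

Let $\Phi=(P,F)$ be a *monotone function problem* in the sense of [23]. We take $P$ to be a finite meet-semilattice with at least two elements, and $F$ a finite set of monotone functions on $P$. Its relational problem $\Gamma_\Phi$ has the relations $x\le y$ and $f(\mathbf x)\le y$ for $f\in F$. Flat formulas over $\Gamma_\Phi$ are thus sets of simple definite inequalities, with an equality read as two inequalities.

It is convenient to work in a lattice $L$. If $P$ has a top element, put $L=P$ and $F_L=F$. Otherwise let $L$ be $P$ with a new top $\top$, and extend each $f\in F$ so that it returns $\top$ whenever an argument is $\top$. In this case $F_L$ consists of these extensions and of the function $\kappa$ which sends $P$ to $\bot$ and $\top$ to $\top$.

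A *polynomial* is a function $L^n\to L$ denoted by a term built from variables, constants of $L$, functions of $F_L$ and $\sqcup$.

**Lemma 2.** (1) *For each polynomial $p$, the restriction to $P$ of the relation $p(\mathbf x)\le y$ is definable over $\Gamma_\Phi$.*

(2) *A first-order system or flat formula over $\Gamma_\Phi$ can be converted in linear time into one over $(L,F_L)$ with the same meaning.*

**Proof.** (1) Introduce a local variable bounding each subterm from above, and write $u\sqcup v\le w$ as two inequalities. This is correct by monotonicity, as in [23, Lemma 2].

Suppose $L\ne P$. Every operation propagates $\top$, so if $p(\mathbf a)\in P$ then all subterms have values in $P$. The local variables may therefore range over $P$, where constraints $\kappa(u)\le w$ are always true. If the term contains the constant $\top$, the relation is empty and is defined by equating two distinct constants.

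(2) If $L\ne P$, add $\kappa(v)\le\bot$ for every parameter and local variable $v$. □

### 3.1. Degree and gates

For $\mathbf a\in L^n$ and $I\subseteq\{1,\dots,n\}$, let $\mathbf a_I$ agree with $\mathbf a$ on $I$ and be $\bot$ elsewhere. The *degree* of $\Phi$ is the least $d\ge1$ such that

$$p(\mathbf a)=\bigsqcup_{|I|\le d}p(\mathbf a_I)\tag{1}$$

for all polynomials $p$, of every arity, and all $\mathbf a$. It is infinite if there is no such $d$.

A *gate* consists of a binary polynomial $g$ and elements $a$ and $\ell<h$ of $L$ with

$$g(a,h)=h,\qquad g(a,\ell)=\ell,\qquad g(\bot,h)=\ell .$$

So the difference between $\ell$ and $h$ passes through $g$ when the first argument is $a$, and is blocked when it is $\bot$. The following proof uses pumping, in the style of the criteria for finite ambiguity of tree automata [25].

**Theorem 3** (Gates). *Let $m\ge2$ bound the arities in $F$, and put $M=|L|\cdot2^{|L|}$. If $\Phi$ has a gate, its degree is infinite. Otherwise its degree is at most $m^M$. Given the order and the operation matrices of $\Phi$, the existence of a gate is decidable in polynomial time.*

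**Proof.** Given a gate, consider $g(u_1,g(u_2,\dots,g(u_n,h)\dots))$. Its value is $h$ when all $u_i$ equal $a$. Its value is at most $\ell$ when one or more of them are lowered to $\bot$. Hence the degree is at least $n$, for every $n$.

Conversely, suppose that (1) fails for $d=m^M$ at $p$ and $\mathbf a$. Let $c$ be the right-hand side of (1), so that $p(\mathbf a)\not\le c$. View a term for $p$ as a tree, and put the values $\mathbf a$ at its variable leaves. Lower these leaves to $\bot$, one occurrence at a time, as long as this can be done with the root value remaining $\not\le c$. Call the variable leaves which have not been lowered *critical*. Lowering any critical leaf makes the root value $\le c$.

There are more than $m^M$ critical leaves. Otherwise the set $I$ of their variables would satisfy $|I|\le d$ and $p(\mathbf a_I)\not\le c$.

Call a node *branching* if the subtrees of at least two of its children contain critical leaves. If every path from the root had at most $M$ branching nodes, there would be at most $m^M$ critical leaves. So some path has more than $M$ branching nodes.

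To each node $\nu$ attach two data: its value, and the set of those $z\in L$ for which replacing the subtree at $\nu$ by $z$ makes the root value $\le c$. Two branching nodes on the path, $\nu$ above $\nu'$, have the same value $h$ and the same set $S$. Note that $h\notin S$.

As $\nu$ is branching, its subtree contains a critical leaf outside the subtree at $\nu'$. Let $a$ be the value of that leaf. In the subtree at $\nu$, replace that leaf by a variable $u$ and the subtree at $\nu'$ by a variable $z$, and regard the other leaves as constants. This gives a polynomial $q(u,z)$. With $f=q(a,\cdot)$ we have

$$f(h)=h,\qquad f(S)\subseteq S,\qquad q(\bot,h)\in S.$$

The first two properties hold because $\nu$ and $\nu'$ carry the same data. The third holds because the leaf is critical.

Choose $j\ge1$ with $f^{2j}=f^j$. Put $g(u,z)=f^{2j-1}(q(u,z))$ and $\ell=g(\bot,h)$. Then $g(a,\cdot)=f^j$. This map fixes $h$. It also fixes $\ell$, since $\ell$ lies in its image. Finally $\ell\le g(a,h)=h$, and $\ell\ne h$ because $\ell\in S$. We have found a gate.

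To test for a gate, try all $a$ and $\ell<h$. Close the triples $(a,a,\bot)$, $(h,\ell,h)$ and $(c,c,c)$, for $c\in L$, under coordinatewise application of $F_L$ and $\sqcup$. A suitable $g$ exists exactly when $(h,\ell,\ell)$ is generated. There are at most $|L|^3$ rounds. In each round, the number of applications of an operation is at most the cube of the size of its matrix. □

### 3.2. Solving systems of finite degree

Let $\Phi$ have finite degree $d$, and let $\Sigma$ be a first-order system. By Lemma 2 we may work over $L$. Move the quantifiers to the front of each body, and replace equalities by inequalities. Give every name an extra parameter $z_c$ for each $c\in P$, pass these parameters unchanged in every call, and replace each constant $c$ by $z_c$. The size remains $O(N)$, and the old meanings are recovered by setting $z_c=c$. We may therefore assume that $\Sigma$ has no constants.

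**Lemma 4.** *For every tuple $\mathbf a$, the stage $X^m$ contains a least tuple $H_X^m(\mathbf a)$ above $\mathbf a$. Each coordinate of $H^m_X$ is a polynomial.*

**Proof.** The stage is defined by a finite set of inequalities with variables on the right. Start with $\mathbf a$ on the parameters and $\bot$ on the local variables. In each round, join to each variable the values of the left-hand sides that it bounds. If there are $s$ variables, then $s|L|$ rounds reach the least solution above the starting point, whatever $\mathbf a$ is. Each round is given by polynomials. □

Call a tuple *sparse* if at most $d$ of its entries differ from $\bot$. A tuple $\mathbf w$ lies in $X^m$ if and only if $H^m_X(\mathbf w)\le\mathbf w$. By (1) and Lemma 4, it follows that

$$\mathbf w\in X^m\iff H_X^m(\mathbf b)\le\mathbf w\ \text{ for all sparse }\mathbf b\le\mathbf w.\tag{2}$$

Write $H_X$ for $H_X^m$ at the final stage. It is a procedure summary in the sense of [26], and (2) shows that we need its values at sparse tuples only.

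We compute these values from a single constraint set $C_\Sigma$. For each definition $X(\mathbf x):=\varphi$ and each sparse $\mathbf a$ of the length of $\mathbf x$, take a copy $v^{\mathbf a}$ of every variable $v$ of that definition. Then put the following constraints into $C_\Sigma$.

1. The constraints $a_i\le x_i^{\mathbf a}$ for all $i$.
2. The inequalities of $\varphi$, written in the copied variables.
3. For each call $Y(\mathbf z)$ in $\varphi$, each sparse $\mathbf b$ and each $j$, the conditional constraint
$$\mathbf b\le\mathbf z^{\mathbf a}\ \Rightarrow\ y_j^{\mathbf b}\le z_j^{\mathbf a},$$
where $\mathbf y$ are the parameters of $Y$.

A constraint of the third kind is a definite inequality. Its left-hand side is the monotone function which returns $y_j^{\mathbf b}$ if the condition holds and $\bot$ otherwise. This function depends on at most $d+1$ variables. Hence $C_\Sigma$ is a definite set over a fixed monotone function problem. All its right-hand sides are variables, so it has a least solution $\mu$.

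**Theorem 5** (Correctness). *For every name $X$ with parameters $\mathbf x$ and every sparse $\mathbf a$, we have $\mu(\mathbf x^{\mathbf a})=H_X(\mathbf a)$.*

**Proof.** For each $X$ and $\mathbf a$, choose a valuation which gives $\mathbf x$ the value $H_X(\mathbf a)$ and satisfies the body of $X$ in the greatest fixed point. Assign it to the copy indexed by $\mathbf a$. The constraints of the first two kinds hold. For the third kind, the value of $\mathbf z^{\mathbf a}$ lies in $[\![Y]\!]$, so if it is above $\mathbf b$ then it is above $H_Y(\mathbf b)$. We have a solution of $C_\Sigma$, and therefore $\mu(\mathbf x^{\mathbf a})\le H_X(\mathbf a)$.

For the converse we show $H_X^m(\mathbf a)\le\mu(\mathbf x^{\mathbf a})$, for all $X$ and sparse $\mathbf a$, by induction on $m$. The case $m=0$ holds because $H^0_X(\mathbf a)=\mathbf a$. For the step, let $Y(\mathbf z)$ be a call in the body of $X$, and put $\mathbf w=\mu(\mathbf z^{\mathbf a})$. For sparse $\mathbf b\le\mathbf w$, the induction hypothesis and the conditional constraints give

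$$H_Y^m(\mathbf b)\le\mu(\mathbf y^{\mathbf b})\le\mathbf w.$$

So $\mathbf w\in Y^m$ by (2). The valuation $v\mapsto\mu(v^{\mathbf a})$ thus satisfies the body of $X$ at stage $m$. Hence $\mu(\mathbf x^{\mathbf a})$ is a tuple of $X^{m+1}$ above $\mathbf a$, as required. □

**Theorem 6** (Complexity). *If $\Phi$ has finite degree $d$, then $\Gamma_\Phi\text{-SAT}_1$ is decidable in time $O(N^{2d+1})$.*

**Proof.** A definition of size $s$ has $O(N^d)$ copies. Each copy contributes $O(sN^d)$ constraints of bounded size, so $|C_\Sigma|=O(N^{2d+1})$. For a fixed problem, algorithm D computes the least solution of a definite set in linear time [23, Theorems 3 and 4]. Theorem 5 and (2) then decide whether the tuple given by $z_c=c$ belongs to the meaning of the goal. □

## 4. Relational problems

An operation $e:P^{k+1}\to P$, with $k\ge2$, is an *edge operation* if

$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$

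and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position 4 or later. In particular $e(x,\dots,x)=x$. Near-unanimity operations and Mal'tsev operations, such as $x-y+z$, yield edge operations.

Throughout this section, $e$ is an edge operation preserving all relations of $\Gamma$. We call a relation *closed* if it is closed under coordinatewise application of $e$. Equality and singletons are closed. Hence so are all definable relations.

### 4.1. First-order systems

Given a set $J\subseteq P^2$, the *profile* of a set $S\subseteq P^n$ consists of:

- the projections of $S$ onto all sets of fewer than $k$ coordinates;
- the triples $(i,a,b)$ with $(a,b)\in J$ for which $S$ contains two tuples that agree before coordinate $i$ and have entries $a$ and $b$ there.

A *representation* of a closed relation $R$ is a subset of $R$ with the same profile. By keeping only witnesses for the profile, we can thin a representation to $O(n^k)$ tuples in polynomial time.

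**Theorem 7** (Berman et al. [3]; Idziak et al. [16]). *There is a set $J$, depending only on $e$, for which the following hold.*

(1) *Every representation of a closed relation generates that relation under $e$.*

(2) *Let $S$ be a fixed closed relation. Given a representation of a closed $R$ and a list of coordinates, one can compute in polynomial time a representation of the set of tuples of $R$ whose projection onto these coordinates lies in $S$.*

The elements of $J$ are the minority pairs of [3], and part (2) is the procedure *Next* of [16].

**Proposition 8.** *If $\Gamma$ is preserved by an edge operation, then $\Gamma\text{-SAT}_1$ is in **P**.*

**Proof.** Two facts follow directly from the definition of the profile. A product of representations represents the product. The projection of a representation onto an initial segment of the coordinates represents the projection.

Suppose that we have representations of all $Y^m$, and consider the definition of $X$. Form a product with the following factors, in this order:

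- a factor $P$ for each parameter, and then for each local variable;
- a factor $R$ for each constraint $R(\mathbf A)$ in the body, equalities included;
- a factor $Y^m$ for each call $Y(\mathbf A)$.

Using Theorem 7(2), equate each coordinate of the factors of the last two kinds with the variable or constant in the corresponding argument position. Then project onto the parameters. Thinning after every step, we obtain a representation of $X^{m+1}$ in polynomial time.

Since $X^{m+1}\subseteq X^m$, profiles can only shrink. If the two profiles agree, then $X^{m+1}$ represents $X^m$, and the two relations are equal by Theorem 7(1). The profiles have polynomially many entries in total. So the fixed point is reached, and recognized, after polynomially many stages. □

### 4.2. Higher-order systems

By Theorem 7(1), only $2^{O(n^{k+1})}$ of the $2^{|P|^n}$ subsets of $P^n$ are closed. We shall save an exponential by letting first-order predicate variables range over closed relations only. For this we must know that no other relation arises, even through calls of higher order.

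For values $u_1,\dots,u_{k+1},u$ of one type we define a logical relation $(u_i)_i\leadsto u$. At type $\iota$ it means $e(u_1,\dots,u_{k+1})=u$. For predicates, $(Q_i)_i\leadsto Q$ means that $\mathbf u\in Q$ whenever $(\mathbf u_i)_i\leadsto\mathbf u$ componentwise and $\mathbf u_i\in Q_i$ for all $i$.

A value $u$ is *invariant* if $(u,\dots,u)\leadsto u$. Elements of $P$ and full predicates are invariant. A first-order predicate is invariant exactly when it is closed. Below, a valuation gives values to both variables and names.

**Lemma 9.** *Under a valuation whose values are all invariant, every argument has an invariant value.*

**Proof.** Let $(\rho_i)_i\leadsto\rho$ pointwise. We show by simultaneous induction that a formula true under every $\rho_i$ is true under $\rho$, and that $([\![M]\!]\rho_i)_i\leadsto[\![M]\!]\rho$ for every argument $M$.

For variables and names this is the assumption, and for constants it is idempotence of $e$. Constraints and equalities are preserved because their relations are closed. Conjunction is immediate. For $\exists\alpha$, apply $e$ to the $k+1$ witnesses. For a call, apply the definition of $\leadsto$ to the values of $Z$, using the induction hypothesis for the arguments. For a $\lambda$-abstraction, extend the valuations by related values and apply the induction hypothesis to the body.

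The lemma is the case where all $\rho_i$ equal $\rho$. □

**Proposition 10.** *If $\Gamma$ is preserved by an edge operation and $r\ge2$, then $\Gamma\text{-SAT}_r$ is in $(r-1)$-**EXPTIME**.*

**Proof.** We define a second, *reduced* interpretation. The type $\iota$ denotes $P$. A type of order 1 denotes the closed relations of that arity. A type of higher order denotes the up-closed subsets of the product of the reduced interpretations of its components.

Expressions are evaluated as before, with one change. The value of an abstraction of order 1, including one that defines a name, is replaced by its closure under $e$. Evaluation remains monotone, so the reduced stages also descend to a fixed point.

A reduced type of order 1 has at most $E_1$ elements. They are listed in time $E_1$ by closing all sets of $O(N^k)$ tuples. By induction, a reduced type of order $j\ge1$ has at most $E_j$ elements, which can be listed within that time. The tabulation of Lemma 1 therefore computes the reduced fixed point in time $E_{r-1}$.

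It remains to compare the two interpretations. Define $u\approx u'$ between standard and reduced values as follows. At type $\iota$ it is equality. For predicates, $Q\approx Q'$ means that $Q$ is invariant and that

$$\mathbf u\in Q\iff\mathbf u'\in Q'\qquad\text{whenever }\mathbf u\approx\mathbf u'.$$

We claim that if $\rho\approx\rho'$ pointwise, then each formula has the same truth value under $\rho$ and $\rho'$, and each argument has $\approx$-related values. The proof is by induction, and only the case of an abstraction is not immediate. Its standard value is invariant by Lemma 9. The displayed equivalence, before any closure is taken, follows from the induction hypothesis for the body. At order 1, this says that the relation about to be closed equals the standard value. That value is invariant and hence closed, so taking the closure changes nothing.

Full predicates are $\approx$-related. By the claim, the $m$th stages are related for every $m$. The goal therefore has the same truth value in the two fixed points. □

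## 5. Intractability

### 5.1. Relays

A *relay* for $\Gamma$ consists of a definable relation $T\subseteq P^i\times P^j\times P^j$ and tuples $\mathit{on},\mathit{off}\in P^i$. The binary relations

$$W=\{(s,t)\mid T(\mathit{on},s,t)\},\qquad U=\{(s,t)\mid T(\mathit{off},s,t)\}$$

on $P^j$ must satisfy the following conditions, for some $B\subseteq P^j$:

- $U=B\times B$ and $W\subsetneq U$;
- both projections of $W$ equal $B$;
- $W\circ W=W$.

It follows that $W\circ U=U\circ W=U\circ U=U$. If we read $W$ as true and $U$ as false, then composition computes conjunction and intersection computes disjunction.

**Lemma 11.** *If $\Phi$ has a gate, then $\Gamma_\Phi$ has a relay.*

**Proof.** First we check that $a,\ell,h\in P$. A term for $g$ contains both variables, because $g$ depends on both. If $\top$ was added to $P$, every operation propagates it. So $g(a,\ell)=g(\bot,h)=\ell<h$ excludes $\top$ from $a,\ell,h$.

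Let $g'(u,z)=g(u,g(u,\dots,g(u,z)\dots))$, with the number of iterations chosen so that $\eta=g'(a,\cdot)$ satisfies $\eta\circ\eta=\eta$. The map $\eta$ is monotone and fixes $\ell$ and $h$. It therefore maps the interval $B=[\ell,h]$ into itself. Also $g'(\bot,s)\le\ell$ for all $s\in B$.

Let $T(u,s,t)$ say that $s,t\in B$ and $g'(u,s)\le t$. This is definable by Lemma 2. With $\mathit{on}=a$ and $\mathit{off}=\bot$ we get $U=B\times B$ and $W=\{(s,t)\in U\mid\eta(s)\le t\}$.

The relation $W$ contains all pairs $(s,h)$ and $(\ell,t)$ in $U$, and omits $(h,\ell)$. If $\eta(s)\le v$ and $\eta(v)\le t$, then $\eta(s)=\eta(\eta(s))\le t$. So $W\circ W\subseteq W$. Taking $v=\eta(s)$ gives the reverse inclusion. □

For general $\Gamma$ we need three published results. Let $\mathbf A$ be the algebra on $P$ whose operations are all idempotent operations preserving $\mathscr S$. Let $\mathcal V$ be the variety generated by $\mathbf A$. We write $\mathrm{Cg}$ for congruence generation.

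**Theorem 12.** (1) (Geiger [12]; Bodnarchuk et al. [4]) *Every subalgebra of a finite power of $\mathbf A$ is definable over $\Gamma$.*

(2) (Barto [2], with [3]) *If $\mathcal V$ is congruence modular, then $\mathbf A$ has an edge operation.*

(3) (Day [9]) *In the $\mathcal V$-free algebra on $x_1,\dots,x_4$, let*

$$\theta_1=\mathrm{Cg}\{(x_1,x_4),(x_2,x_3)\},\qquad\theta_2=\mathrm{Cg}\{(x_1,x_2),(x_3,x_4)\}.$$

*If $(x_1,x_4)\in\mathrm{Cg}\{(x_2,x_3)\}\vee(\theta_1\cap\theta_2)$, then $\mathcal V$ is congruence modular.*

Part (1) uses equality and constants, and part (2) uses the finiteness of $\mathscr S$. The next construction is a form of the pentagons of [5]. Idempotence lets us find it in the square of a two-generated free algebra, as in [11].

**Lemma 13.** *If no edge operation preserves $\Gamma$, then $\Gamma$ has a relay.*

**Proof.** Let $G$ be the free algebra on $x,y$. It consists of the binary term operations of $\mathbf A$, so it is a subalgebra of $\mathbf A^{j}$ with $j=|P|^2$. Let $\pi$ be the homomorphism from the free algebra on $x_1,\dots,x_4$ to $G\times G$ given by

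$$x_1\mapsto(x,x),\quad x_2\mapsto(y,x),\quad x_3\mapsto(y,y),\quad x_4\mapsto(x,y).$$

Its kernel is $\theta_1\cap\theta_2$. It is onto, since by idempotence it sends $s(t(x_1,x_4),t(x_2,x_3))$ to $(s(x,y),t(x,y))$.

Let $\gamma$ be the congruence of $G\times G$ generated by identifying $(y,x)$ with $(y,y)$. Its preimage under $\pi$ is $\mathrm{Cg}\{(x_2,x_3)\}\vee(\theta_1\cap\theta_2)$. By parts (2) and (3) of Theorem 12, $\gamma$ does not identify $(x,x)$ with $(x,y)$. Put

$$T=\{(u,s,t)\in G^3\mid(u,s)\mathrel\gamma(u,t)\}.$$

This is a subalgebra of $G^3$, so it is definable. Take $\mathit{on}=x$, $\mathit{off}=y$ and $B=G$. Then $W$ and $U$ are equivalence relations on $G$, and $(x,y)\notin W$. The $U$-class of $x$ is a subalgebra by idempotence, and it contains both generators. Hence $U=G\times G$, and all conditions on a relay hold. □

### 5.2. Boolean schemes

A *boolean scheme* is defined like a system, with three differences. The type $\iota$ denotes $\{0,1\}$. Formulas are given by

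$$\beta::=A\mid Z(M_1,\dots,M_n)\mid\beta\wedge\beta'\mid\beta\vee\beta',$$

where an atom is true if its value is 1. Finally, the stages ascend from the empty predicates to the least fixed point.

The next lemma uses standard ideas, in particular the higher-type counters of [17] (see also [8]). We include the proof because we need this restricted syntax.

**Lemma 14.** *Deciding whether the goal of a boolean scheme is true is*

(1) ***P**-hard for acyclic schemes in which all names have type $()$;*

(2) ***PSPACE**-hard for acyclic first-order schemes;*

(3) *$r$-**EXPTIME**-hard for schemes of order $r\ge1$.*

**Proof.** (1) This is the monotone circuit value problem.

(2) Take a prenex quantified boolean formula with $n$ variables and its matrix in negation normal form. Give each variable two parameters, one for each of its literals. Let $X_n$ be the matrix, and put

$$X_{i-1}(\mathbf w):=X_i(\mathbf w,1,0)\diamond X_i(\mathbf w,0,1).$$

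Here $\diamond$ is $\vee$ if the $i$th quantifier is existential and $\wedge$ if it is universal. The goal is $X_0$.

(3) *Counters.* Fix $n$, and let $K_j=\exp_{j+1}(n)$. For $0\le j<r$, we code the numbers below $K_j$ by tuples of values of order $j$. We provide a code $\mathit{max}$ for $K_j-1$, tests $\mathit{Zero}(u)$ and $\mathit{Pos}(u)$ for $u=0$ and $u>0$, and a way to pass $u-1$ modulo $K_j$ as an argument.

At level 0, a code consists of $2n$ values $u^b_i$, where $u_i^b=1$ exactly when bit $i$ of the number is $b$. The two tests are $\bigwedge_iu_i^0$ and $\bigvee_iu_i^1$, and $\mathit{max}$ is a tuple of constants.

A call with argument $u-1$ abbreviates a disjunction of $n+1$ cases, according to whether $u$ is zero or has its lowest 1 at position $i$. Each case is recognized by a conjunction of entries of $u$. In each case, the code of $u-1$ is a tuple of constants and entries of $u$. We nest this abbreviation only to bounded depth.

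At level $j+1$, a code is a pair $u=(u^0,u^1)$ of predicates. For every level $j$ code $i$, the formula $u^b(i)$ must hold exactly when bit $i$ of the number is $b$. Define

$$
\begin{aligned}
\mathit{None}(u,i)&:=\mathit{Zero}(i)\vee\big(\mathit{Pos}(i)\wedge u^0(i-1)\wedge\mathit{None}(u,i-1)\big),\\
\mathit{Some}(u,i)&:=\mathit{Pos}(i)\wedge\big(u^1(i-1)\vee\mathit{Some}(u,i-1)\big),\\
\mathit{Dec}^b(u,i)&:=\big(\mathit{None}(u,i)\wedge u^{1-b}(i)\big)\vee\big(\mathit{Some}(u,i)\wedge u^b(i)\big).
\end{aligned}
$$

By induction on the number $i$, the first two predicates say that no bit, respectively some bit, of $u$ below position $i$ is 1. Hence $u-1$ is coded by the pair of abstractions $\lambda i.\mathit{Dec}^b(u,i)$. The new tests are

$$u^0(\mathit{max})\wedge\mathit{None}(u,\mathit{max})\quad\text{and}\quad u^1(\mathit{max})\vee\mathit{Some}(u,\mathit{max}),$$

and the new maximum is $(\lambda i.0,\lambda i.1)$. Names taking codes of level below $r$ have order at most $r$.

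*Simulation.* Consider a deterministic one-tape machine running in $r$-fold exponential time. For a suitable $n$, polynomial in the input length, we may run it for $K_{r-1}-1$ steps on a circular tape of $K_{r-1}$ cells. Include the state in the symbol under the head. The next symbol of a cell is then a function $\delta$ of three adjacent symbols. We may assume that acceptance is marked by a symbol $\mathit{acc}$ which stays on the tape.

Let the initial configuration be $w_0\dots w_{l-1}$ followed by blanks. We use level $r-1$ codes, and write $[\cdot]$ for the constant 0 or 1 giving the truth value of a statement. For each symbol $c$ and each $i<l$, put

$$
\begin{aligned}
\mathit{In}^l_c(p)&:=[c\text{ is blank}],\\
\mathit{In}^i_c(p)&:=\big(\mathit{Zero}(p)\wedge[w_i=c]\big)\vee\big(\mathit{Pos}(p)\wedge\mathit{In}^{i+1}_c(p-1)\big),\\
\mathit{Cell}_c(t,p)&:=\big(\mathit{Zero}(t)\wedge\mathit{In}^0_c(p)\big)\ \vee\\
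&\qquad\bigvee_{\delta(c_2,c_1,c_0)=c}\Big(\mathit{Pos}(t)\wedge\bigwedge_{s=0}^{2}\mathit{Cell}_{c_s}(t-1,p-s)\Big),\\
\mathit{Acc}(p)&:=\mathit{Cell}_{\mathit{acc}}(\mathit{max},p)\vee\big(\mathit{Pos}(p)\wedge\mathit{Acc}(p-1)\big).
\end{aligned}
$$

The formula $\mathit{In}^0_c(p)$ says that cell $p$ initially contains $c$. By induction on $t$, the formula $\mathit{Cell}_c(t,p)$ says that cell $p-t$ modulo $K_{r-1}$ contains $c$ at time $t$. So the goal $\mathit{Acc}(\mathit{max})$ is true exactly when the machine accepts. For fixed $r$ the scheme has polynomial size. □

**Lemma 15.** *A boolean scheme of order $r$ can be translated in polynomial time into a system over $\Gamma$ which is unsatisfiable exactly when the goal of the scheme is true. The translation preserves acyclicity, and it can be chosen as follows.*

(1) *If $\Gamma$ has a relay, the system has order $r$.*

(2) *For arbitrary $\Gamma$, the system has order at most $r+1$. If all names of the scheme have type $()$, the system has order 1 and is computable in logarithmic space.*

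**Proof.** We first translate atoms. In case (1), take a relay $T\subseteq P^i\times P^j\times P^j$. A boolean variable $A$ becomes a tuple $A^*$ of $i$ variables, and $1^*=\mathit{on}$, $0^*=\mathit{off}$. Put $\langle A\rangle(s,t)=T(A^*,s,t)$.

In case (2), take $j=1$, let $W$ be equality on $P$, and let $U=P\times P$. A boolean variable $A$ becomes a variable $A^*$ of type $(\iota,\iota)$, and $\langle A\rangle(s,t)$ is the call $A^*(s,t)$. Let $\langle1\rangle(s,t)$ be $s=t$, and let $\langle0\rangle(s,t)$ be $s=s$. For a constant $b$, put $b^*=\lambda st.\langle b\rangle(s,t)$.

In both cases every predicate $Z$ becomes a predicate $Z^*$. It takes the translated arguments, followed by two $j$-tuples $s,t$ of elements. Translate formulas and abstractions by

$$
\begin{aligned}
\langle Z(\mathbf M)\rangle(s,t)&=Z^*(\mathbf M^*,s,t)\wedge\langle0\rangle(s,t),\\
\langle\beta\wedge\beta'\rangle(s,t)&=\exists v.\,\langle\beta\rangle(s,v)\wedge\langle\beta'\rangle(v,t),\\
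\langle\beta\vee\beta'\rangle(s,t)&=\langle\beta\rangle(s,t)\wedge\langle\beta'\rangle(s,t),\\
(\lambda\mathbf x.\beta)^*&=\lambda\mathbf x^*st.\langle\beta\rangle(s,t).
\end{aligned}
$$

Definitions are translated like abstractions. The claims on order, acyclicity and cost are clear from these rules.

Define a relation $\sim$ between values of the scheme and values of the system. A bit $b$ is related to the value of $b^*$. For predicates, $Q\sim Q'$ means that for all $\mathbf u\sim\mathbf u'$ the set

$$\{(s,t)\in U\mid(\mathbf u',s,t)\in Q'\}$$

equals $W$ if $\mathbf u\in Q$, and equals $U$ otherwise.

Under related valuations, $\langle\beta\rangle$ defines $W$ if $\beta$ is true and $U$ if it is false. Moreover, $M$ and $M^*$ have related values. Both claims follow by simultaneous induction. Atoms are covered by the choices above, and calls and abstractions by the definition of $\sim$. The connectives are covered by the laws for composition and intersection of $W$ and $U$.

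The empty predicate is related to the full predicate. So the $m$th ascending stage of the scheme is related to the $m$th descending stage of the system, for every $m$. Hence the fixed points are related. Choose $(s_0,t_0)\in U\setminus W$. If $X$ is the goal of the scheme, take the call $X^*(s_0,t_0)$ as the body of a new goal. It holds exactly when $X$ is false. □

### 5.3. The classification

**Theorem 16** (Dichotomy, relational case). *Let $\Gamma$ be a relational problem and let $r\ge1$.*

(1) *If an edge operation preserves $\Gamma$, then $\Gamma\text{-SAT}_r$ is $(r-1)$-**EXPTIME**-complete and $\Gamma\text{-SAT}_{\rm let}$ is **P**-complete.*

(2) *Otherwise $\Gamma\text{-SAT}_r$ is $r$-**EXPTIME**-complete and $\Gamma\text{-SAT}_{\rm let}$ is **PSPACE**-complete.*

**Proof.** All classes mentioned are closed under complement.

(1) The upper bounds are Propositions 8 and 10. For hardness, apply Lemma 15(2). For the two first-order problems, use the schemes of Lemma 14(1). For $r\ge2$, use the schemes of order $r-1$ from Lemma 14(3).

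(2) The upper bounds are Lemma 1. By Lemma 13 there is a relay, so hardness follows from Lemma 15(1) and parts (2) and (3) of Lemma 14. □

**Theorem 17** (Dichotomy, definite case). *For a monotone function problem $\Phi$, the following are equivalent.*

(i) *$\Phi$ has finite degree.*

(ii) *$\Phi$ has no gate.*

(iii) *$\Gamma_\Phi\text{-SAT}_1$ is in **P**.*

(iv) *An edge operation preserves $\Gamma_\Phi$.*

*If these conditions hold, the complexities are those of Theorem 16(1). Otherwise they are those of Theorem 16(2). The case that applies can be found in polynomial time from the order and the operation matrices.*

**Proof.** Theorem 3 gives the equivalence of (i) and (ii), and the last claim. Theorem 6 gives (i) ⇒ (iii). If there is a gate, Lemmas 11, 14 and 15 make $\Gamma_\Phi\text{-SAT}_1$ **EXPTIME**-hard. As $\mathbf P\ne\mathbf{EXPTIME}$ by the time hierarchy theorem, we get (iii) ⇒ (ii). For the same reason, Theorem 16 gives (iii) ⇔ (iv). □

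## 6. Applications in program analysis

### 6.1. Constraint simplification

Polymorphic analyses are often implemented by simplifying the constraints of a procedure before copying them. Lower bounds for simplification are known for typings with atomic subtyping [21]. It is also known, by counting, that in the absence of an edge operation some definable relations need flat formulas of exponential size [3, 7]. Counting does not show that any such relation has a short polymorphic description. For definite problems we can show that this does happen.

**Theorem 18** (Simplification). (1) *Let $\Phi$ have finite degree $d$. For a name $X$ with $n\ge1$ parameters in a first-order system, a flat formula over $\Gamma_\Phi$ of size $O(n^{d+1})$ defining $[\![X]\!]$ can be computed in time $O(N^{2d+1})$. Some definable $n$-ary relations need flat formulas of size $\Omega(n^d/\log n)$.*

(2) *Let $\Phi$ have infinite degree. There are $\varepsilon>0$ and acyclic first-order systems of arbitrarily large size $N$, each containing a name whose meaning has no flat definition over $\Gamma_\Phi$ of size below $2^{N^\varepsilon}$.*

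**Proof.** (1) By (2), the relation $[\![X]\!]$ is the conjunction of the inequalities $[H_X(\mathbf w_I)]_j\le w_j$, over all coordinates $j$ and all $I$ with $|I|\le d$. Each left-hand side is a polynomial in at most $d$ variables, whose table is given by Theorem 5. There are finitely many such polynomials, and Lemma 2 provides a fixed formula for each. Finally, substitute $c$ for each parameter $z_c$.

For the lower bound we need a $d$-ary polynomial $q$, a tuple $\mathbf a$ and a constant $c$ such that $q(\mathbf a)\not\le c$, while $q(\mathbf a_I)\le c$ whenever $|I|<d$. For $d=1$, take the identity, any $a\in P\setminus\{\bot\}$, and $c=\bot$. For $d>1$, take a failure of (1) at $d-1$, and let $c$ be its right-hand side. Some set of $d$ coordinates still gives a value $\not\le c$. Restrict to it by setting the other variables to $\bot$. If $\top$ was added to $P$, then $c\ne\top$, and no $a_i$ is $\top$ because every operation propagates it.

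Divide the variables into $d$ groups of size $\lfloor n/d\rfloor$. Let $\mathcal H$ be any set of $d$-tuples having their $i$th variable in the $i$th group. Impose $q(\mathbf v)\le c$ for all $\mathbf v\in\mathcal H$. The valuation which is $\mathbf a$ on $\mathbf v$ and $\bot$ elsewhere violates these constraints exactly when $\mathbf v\in\mathcal H$. This gives $2^{\lfloor n/d\rfloor^d}$ different relations. Up to renaming local variables, there are only $2^{O(s\log(s+n))}$ formulas of size at most $s$, and the bound follows.

(2) We use the theorem of Alon and Boppana [1]: for $k=\lfloor n^{1/4}\rfloor$, monotone circuits detecting a $k$-clique in an $n$-vertex graph have size $2^{n^{\Omega(1)}}$.

Let $e_{vw}$ be the edge variables, with $e_{vv}=0$. A $k$-clique exists exactly when some values of the $x_{iv}$ satisfy

$$\bigwedge_{i\le k}\bigvee_vx_{iv}\ \wedge\bigwedge_{i<i'\le k}\ \bigwedge_{v,w}(\neg x_{iv}\vee\neg x_{i'w}\vee e_{vw}).$$

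Apply the construction of Lemma 14(2), carrying the edge variables along as extra parameters. Translate the result by Lemma 15(1), using the relay of Lemma 11, and fix the last two arguments to $(h,\ell)$.

We obtain an acyclic system of size $n^{O(1)}$ defining a relation $R$. If edges are written as $a$ and non-edges as $\bot$, then $\mathbf e\notin R$ exactly when the graph has a $k$-clique. The edge parameters are only passed on, or used as $u$ in inequalities $g'(u,s)\le t$. So $R$ is down-closed.

Let $C$ be a flat definition of $R$ of size $s$, which by Lemma 2 we may take over $L$. Since $R$ is down-closed, $\mathbf e\in R$ exactly when $C$ has a solution whose parameters lie above $\mathbf e$. To decide this, run the iteration in the proof of Lemma 4 for $O(s)$ rounds, starting from $\mathbf e$. Then check the inequalities which have a constant on the right.

Represent each value $v$ by the bits $[c\le v]$ for $c\in L$, as in [23, Section 4.2]. The starting bits are constants or edge bits. For every operation $f$, including $\sqcup$, we have

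$$[c\le f(\mathbf v)]=\bigvee_{\mathbf b:\ c\le f(\mathbf b)}\ \bigwedge_i\,[b_i\le v_i].$$

Also, $v\not\le c$ is the disjunction of the bits $[c'\le v]$ with $c'\not\le c$. Hence $\mathbf e\notin R$ is computed by a monotone circuit of size $O(s^2)$, and so $s\ge2^{n^{\Omega(1)}}$. □

### 6.2. Flow analysis and usage counts

**Example 2.** Suppose that $P$ is a lattice and every $f\in F$ satisfies $f(\mathbf x\sqcup\mathbf y)=f(\mathbf x)\sqcup f(\mathbf y)$. Then so does every polynomial. The degree is 1, and Theorem 6 gives cubic time, in line with [13, 22, 24].

A conditional set constraint $\{c\}\subseteq X\Rightarrow Y\subseteq Z$, as used in closure analysis, is different. It is the inequality $g(X,Y)\subseteq Z$, where $g(X,Y)$ is $Y$ if $c\in X$ and $\emptyset$ otherwise. This $g$ is a gate, with $a=h=\{c\}$ and $\ell=\emptyset$.

**Example 3.** Consider the usage counts $0<1<\infty$ of [23, Section 6.2], with addition and the function $x\mapsto\infty\cdot x$. Addition does not preserve joins, since $1+1=\infty$.

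By induction on terms, a value at least 1 is witnessed by at most one variable, and the value $\infty$ by at most two. Indeed, a sum is $\infty$ only if one summand is $\infty$ or both are at least 1, and $\infty\cdot x$ is $\infty$ as soon as $x\ge1$. So the degree is 2, and first-order polymorphic recursion costs time $O(N^5)$.

In the same way, addition truncated at $k$ on $\{0,\dots,k\}$ has degree $k$. Every finite degree therefore occurs.

**Example 4.** On the same three counts, multiplication and the operator $\rhd$ of [23] are gates, with $a=h=1$ and $\ell=0$.

Two harmless operations can also combine into a gate. The predecessor function, which sends $0,1,\infty$ to $0,0,1$, has degree 1, and addition has degree 2. But $\mathit{pred}(u+z)$ is a gate, again with $a=h=1$ and $\ell=0$. With both operations, recursive first-order systems are **EXPTIME**-complete.

These lower bounds concern all systems over the given operations, with any number of parameters. A particular analysis may escape them by generating only systems of a restricted form.

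## 7. Conclusion

We have classified polymorphic constraint solving for all finite sets of relations over a finite domain, with equality and constants. The classification covers recursive systems of every order and non-recursive systems of order 1. For recursive systems, an edge operation saves exactly one exponential.

For definite inequalities, the designer of an analysis can find the borderline by a polynomial time test on the operation matrices. Without a gate, first-order polymorphism reduces to one run of algorithm D on a constraint set of polynomial size. With a gate, there is neither a polynomial time solver for recursive systems nor a polynomial bound on simplified constraint sets.

We have not determined the optimal exponent at finite degree, or the complexity of non-recursive systems of higher order.
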